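# A Checkpointed Subgradient Extragradient Method for Equilibrium Problems in CAT(κ) Spaces, and the Need for Growing Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a self-adaptive inertial subgradient extragradient method which compares each iterate with an arbitrarily sparse infinite sequence of stored iterates. It converges strongly in every Hadamard space, and in every complete CAT(κ) space with κ > 0 and diameter less than π/(2√κ). The bifunction must be convex and lower semicontinuous in its second variable, be metrically upper semicontinuous in its first, have a Minty solution, and satisfy an asymptotic triangle inequality which holds for all continuous bifunctions. Pseudomonotonicity, weak continuity and Lipschitz-like conditions are not needed. We also prove that, under these hypotheses, growing memory is necessary for methods composed of extragradient steps and convex combinations. There is a single Lipschitz-like problem in Hilbert space, with a Minty solution, on which every such method that starts at the origin and stores boundedly many points stays away from the solution set, however its parameters are chosen.

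2020 *Mathematics Subject Classification.* 47J25, 65K15, 53C23.

*Key words and phrases.* equilibrium problem; subgradient extragradient method; CAT(κ) space; Minty solution; strong convergence; memory lower bound.

## 1. INTRODUCTION

Consider a closed convex set $C\ne\emptyset$ in a geodesic space $(X,d)$, for instance in a real Hilbert space $H$, and a bifunction $g:X\times X\to\mathbb R$ with $g(y,y)=0$ on $C$. The Equilibrium Problem (EP) of Blum and Oettli [3] asks for $x^*\in C$ with

$$g(x^*,y)\ge 0\quad\forall y\in C. \tag{1.1}$$

Its solution set is written $SOL(g,C)$. A point $q\in C$ is a *Minty solution* if $g(y,q)\le0$ for all $y\in C$, and $M(g,C)$ is the set of these points. Minimization, saddle point problems and variational inequalities are all instances of (1.1).

The extragradient method was extended to (1.1) in [11, 22], and the idea of performing its second step over a half-space comes from [5]. Joseph et al. [13] recently combined that idea with inertia, viscosity and a self-adaptive step size. Their main theorem asserts strong convergence in Hilbert space for a solvable problem in which $g$ is pseudomonotone, satisfies a Lipschitz-like condition, and is weakly upper semicontinuous in its first variable.

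These hypotheses have been weakened in Hilbert space. The projection methods of Strodiot et al. [20] and Deng et al. [6] need only $M(g,C)\neq\emptyset$ in place of pseudomonotonicity, but assume joint weak continuity. Dinh et al. [8], the closest work to ours, obtain strong convergence for nonmonotone problems without joint weak continuity, using a linesearch in the non-Lipschitz case. A proximal result of this kind is announced in [9]. The methods of [6, 8, 20] project onto sets cut out by half-spaces, and metric half-spaces need not be convex in a curved space.

In Hadamard spaces, the extragradient methods of [12, 14] assume pseudomonotonicity and upper semicontinuity for Δ-convergence, the substitute for weak convergence. Després and Pischke [7] prove convergence without weak compactness arguments, for pseudomonotone bifunctions which are strongly quasiconvex and therefore have at most one solution.

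Two questions arise. Can all three hypotheses of [13] be removed without linear structure? If so, can the method store a fixed number of points, as the method of [13] does? Our answers are as follows.

1. Theorem 3.1 gives strong convergence in all Hadamard spaces, and in complete CAT(κ) spaces of diameter less than $\pi/(2\sqrt\kappa)$. Besides convexity and lower semicontinuity of $g(x,\cdot)$, it assumes metric upper semicontinuity of $g(\cdot,y)$, a Minty solution and an asymptotic triangle inequality. Every problem covered by [13] satisfies these assumptions. The number of stored points may grow as slowly as one wishes.
2. Theorem 5.1 shows that no bounded number of stored points suffices under these assumptions, even in Hilbert space and with the Lipschitz-like condition, for schemes composed of extragradient steps and convex combinations. We know of no earlier lower bound of this kind.

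Our method carries a quadratic lower model, as in Nesterov's dual averaging [15], and averages such models, as in Drusvyatskiy et al. [10]. Its increasing bounded score plays the part of the distance to the anchor in Haugazeau-type methods [2]. The slack in the step size test follows the idea of [16], and selection by a strongly convex function goes back to [1].

## 2. PRELIMINARIES

Throughout, $X$ is a complete CAT(κ) space with $\kappa\ge0$; see [4]. For $\kappa=0$ this is a Hadamard space, and we put $c=1$. For $\kappa>0$ we assume $\operatorname{diam}X\le R<\pi/(2\sqrt\kappa)$ with $R>0$, and put $c=\sqrt\kappa R\cot(\sqrt\kappa R)\in(0,1)$. Strong convergence means convergence in the metric. We write $(1-t)x\oplus ty$ for the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$.

We use two geometric facts. The first is

$$d(z,(1-t)x\oplus ty)^2\le(1-t)d(z,x)^2+t\,d(z,y)^2-c\,t(1-t)d(x,y)^2. \tag{2.1}$$

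This is the CAT(0) inequality if $\kappa=0$, and [17, Proposition 3.1] if $\kappa>0$. The second is the first variation formula [4, Corollary II.3.6]: the right derivative $D_y(x,z)$ of $t\mapsto d(x,(1-t)y\oplus tz)^2$ at $0$ equals $-2d(y,x)d(y,z)\cos\angle_y(x,z)$, read as $0$ if $y\in\{x,z\}$. In particular,

$$D_y(x,z)=D_y(z,x). \tag{2.2}$$

**Definition 2.1.** For $\nu\ge0$, a function $\phi$ is *$\nu$-convex* if

$$\phi((1-t)x\oplus ty)\le(1-t)\phi(x)+t\phi(y)-\nu t(1-t)d(x,y)^2$$

for all $x,y$ and $t\in[0,1]$. It is *convex* if it is $0$-convex.

**Definition 2.2.** Put $E(x,y,z)=g(x,z)-g(x,y)-g(y,z)$. The bifunction $g$ is

(a) *pseudomonotone* on $C$ if $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in C$;

(b) *Lipschitz-like* if $E(x,y,z)\le L_1d(x,y)^2+L_2d(y,z)^2$ on $X$ for some $L_1,L_2>0$.

Pseudomonotonicity gives $SOL(g,C)\subset M(g,C)$. Also, if a convex function satisfies $\phi\ge\phi(b)-M$ on the closed ball of radius $r$ about $b$, then restriction to geodesics from $b$ gives

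$$\phi(z)\ge\phi(b)-M\bigl(1+d(b,z)/r\bigr)\quad\text{for all }z. \tag{2.3}$$

Inequality (2.5) below is due to Ohta and Pálfia [18]. We include the short proof.

**Lemma 2.1.** *Let $D\subset X$ be nonempty, closed and convex, let $x\in X$, and let $\phi:D\to\mathbb R$ be lower semicontinuous and $\nu$-convex. Then $\phi+d(x,\cdot)^2$ has a unique minimizer $y$ on $D$, and for all $z\in D$,*

$$\phi(y)+d(x,y)^2+c\,d(y,z)^2\le\phi(z)+d(x,z)^2, \tag{2.4}$$

$$\phi(y)+c\,d(x,y)^2+(1+\nu)d(y,z)^2\le\phi(z)+d(x,z)^2. \tag{2.5}$$

*Proof.* The objective is bounded below by lower semicontinuity and (2.3), and it is $c$-convex by (2.1). Hence every minimizing sequence is Cauchy, which gives existence and uniqueness.

Compare $y$ with $(1-t)y\oplus tz$, divide by $t$ and let $t\downarrow0$. With $c$-convexity of the objective this yields (2.4). With $\nu$-convexity of $\phi$ it yields

$$0\le\phi(z)-\phi(y)-\nu d(y,z)^2+D_y(x,z).$$

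By (2.2) and (2.1), $D_y(x,z)=D_y(z,x)\le d(z,x)^2-d(z,y)^2-c\,d(x,y)^2$. This proves (2.5). $\square$

Taking $\phi=0$ and $D=C$ defines the metric projection $P_C$.

## 3. PROPOSED ALGORITHM

We first list the hypotheses, and then state and analyse the method.

**Assumption 3.1.**

**Condition A.** The set $C\subset X$ is nonempty, closed and convex, and:

(1) $g(y,y)=0$ for $y\in C$, and $g(x,\cdot)$ is convex and lower semicontinuous on $X$ for each $x\in X$;

(2) $g(\cdot,y)$ is upper semicontinuous on $C$, in the metric, for each $y\in C$;

(3) for $a\in X$ and $b\in C$, the upper limit of $E(w,y,z)$ as $w\to a$, $C\ni y\to b$ and $z\to b$ is less than $+\infty$, and it is at most $0$ if $a=b$;

(4) $M(g,C)\ne\emptyset$.

**Condition B.**

(1) $h:X\to\mathbb R$ is lower semicontinuous and $1$-convex, with minimizer $x_1$;

(2) $\alpha_m\in(0,\frac12]$, $\alpha_m\to0$ and $\sum_m\alpha_m=\infty$;

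(3) $\lambda_1>0$, $\mu\in(0,c^2)$, $\theta\ge0$, and $K\subset\mathbb N$ is an infinite set, whose elements are called *checkpoints*.

**Algorithm 3.1.** A Checkpointed Subgradient Extragradient Method

A *state* is a triple $(x,\beta,\Lambda)\in X\times\mathbb R\times[1,\infty)$, and its *score* is $\beta-1/\Lambda$. Start from $(x_1,\beta_1,\Lambda_1)=(x_1,h(x_1),1)$, with $x_0=x_1$.

**Step 1:** Choose any $w_m\in X$ with $d(w_m,x_m)\le\theta\,d(x_m,x_{m-1})$, and compute

$$y_m=\operatorname*{argmin}_{y\in C}\{\lambda_mg(w_m,y)+\tfrac12d(x_m,y)^2\}. \tag{3.1}$$

**Step 2:** Choose a closed convex set $T_m\supset C$ on which $y_m$ still minimizes the objective in (3.1), and compute

$$u_m=\operatorname*{argmin}_{y\in T_m}\{\lambda_mg(y_m,y)+\tfrac12d(x_m,y)^2\}. \tag{3.2}$$

**Step 3:** Put

$$\gamma_m=2\lambda_mg(y_m,u_m)+c\,d(x_m,u_m)^2,\qquad \delta_m=\frac1{\Lambda_m}-\frac1{\Lambda_m+\lambda_m}.$$

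Call $m$ *successful*, and write $m\in I$, if

$$\gamma_m+\delta_m\ge\mu\bigl(d(x_m,y_m)^2+\delta_m\bigr). \tag{3.3}$$

If $m\in I$, choose any $\lambda_{m+1}\in[\lambda_m,2\lambda_m]$. Otherwise set $\lambda_{m+1}=\lambda_m/2$.

**Step 4:** Compute $v_m=\operatorname*{argmin}_{v\in X}\{\alpha_mh(v)+(1-\alpha_m)d(x_m,v)^2\}$. Let $(x_{m+1},\beta_{m+1},\Lambda_{m+1})$ be a state of highest score among:

(a) the present state $(x_m,\beta_m,\Lambda_m)$;

(b) $(u_m,\ \beta_m+\gamma_m,\ \Lambda_m+\lambda_m)$, provided $m\in I$;

(c) $\bigl(v_m,\ \alpha_mh(v_m)+(1-\alpha_m)\beta_m,\ \alpha_m+(1-\alpha_m)\Lambda_m\bigr)$;

(d) $\bigl(\tfrac12x_m\oplus\tfrac12x_j,\ \tfrac{\beta_m+\beta_j}2+\tfrac c4d(x_m,x_j)^2,\ \tfrac{\Lambda_m+\Lambda_j}2\bigr)$, for $j\in K$ with $j\le m$.

We write $\sigma_m=\beta_m-1/\Lambda_m$.

**Remark 3.1.** The choices $w_m=x_m$ and $T_m=C$ are always allowed. In Hilbert space one may take $w_m=x_m+\theta(x_m-x_{m-1})$ and

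$$T_m=\{z:\langle x_m-\lambda_mz_m-y_m,\ z-y_m\rangle\le0\},$$

where $z_m\in\partial g(w_m,\cdot)(y_m)$ makes $x_m-\lambda_mz_m-y_m$ normal to $C$ at $y_m$.

For any starting point $x_1$ one may take $h=d(x_1,\cdot)^2/c$. Then $v_m=(1-t_m)x_m\oplus t_mx_1$ with $t_m=\alpha_m/(\alpha_m+c(1-\alpha_m))$, so (3.1) and (3.2) are the only subproblems. By time $m$ there are $|K\cap[1,m]|$ stored checkpoints, and this number may tend to infinity arbitrarily slowly.

**Lemma 3.1.** *Under Condition A(1), each of the following implies Condition A(3):*

(i) *$g$ is continuous;*

(ii) *$g$ is Lipschitz-like;*

(iii) *$X=H$, and for every $y\in H$, $g(y,y)=0$ and $g(\cdot,y)$ is norm upper semicontinuous on $H$.*

*Proof.* In case (i) the limit is $0$. In case (ii) the upper limit is at most $L_1d(a,b)^2$.

In case (iii), let $e_n\to e$. The function $\phi=\sup_ng(e_n,\cdot)$ is finite, convex and lower semicontinuous on $H$, hence continuous. As $\phi$ is bounded above near $e$ and $g(e_n,e_n)=0$, the subgradients of $g(e_n,\cdot)$ at $e_n$ are bounded in norm by some $N$ for large $n$. Thus $-N\|z-e_n\|\le g(e_n,z)\le\phi(z)$. These convex functions are uniformly bounded near $b$, and so have a common Lipschitz constant near $b$.

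Now let $w_n\to a$ and $y_n,z_n\to b$. Taking $e_n=w_n$ gives $g(w_n,z_n)-g(w_n,y_n)\to0$, and taking $e_n=y_n$ gives $g(y_n,z_n)\to0$. $\square$

For the rest of this section, Assumption 3.1 holds and the sequences come from Algorithm 3.1.

**Lemma 3.2.** *For every $z\in[y_m,u_m]$,*

$$c\,d(y_m,z)^2\le2\lambda_mE(w_m,y_m,z). \tag{3.4}$$

*Moreover, with $E_m=E(w_m,y_m,u_m)$, the index $m$ is successful whenever*

$$4\lambda_mE_m\le c^2(c^2-\mu)\bigl(d(x_m,y_m)^2+\delta_m\bigr). \tag{3.5}$$

*Proof.* Put $A=d(x_m,y_m)$, $B=d(y_m,u_m)$ and $\Phi=2\lambda_mg(y_m,\cdot)+d(x_m,\cdot)^2$. Apply (2.4) on $T_m$ with $\phi=2\lambda_mg(w_m,\cdot)$ to get

$$\Phi(z)\ge A^2+c\,d(y_m,z)^2-2\lambda_mE(w_m,y_m,z)\quad\forall z\in T_m. \tag{3.6}$$

Since $\Phi$ is convex and $\Phi(u_m)\le\Phi(y_m)=A^2$, we have $\Phi\le A^2$ on $[y_m,u_m]$. This proves (3.4). In particular $0\le cB^2\le2\lambda_mE_m$.

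Next, $d(x_m,u_m)^2\le(1+c)A^2+(1+1/c)B^2$. Hence (3.6) gives

$$\gamma_m=\Phi(u_m)-(1-c)d(x_m,u_m)^2\ge c^2A^2-\frac{B^2}{c}-2\lambda_mE_m\ge c^2A^2-\frac{4\lambda_mE_m}{c^2}.$$

So (3.5) implies (3.3). $\square$

**Lemma 3.3.** *For each $m$ there are weights $\omega_i\in[0,\lambda_i]$, for $i\in I$ with $i<m$, such that $\Lambda_m=1+\sum_i\omega_i$ and*

$$d(x_m,z)^2+\beta_m\le h(z)+2\sum_i\omega_i\,g(y_i,z)\quad\forall z\in C. \tag{3.7}$$

*Proof.* For $m=1$ this follows from the $1$-convexity of $h$ and the minimality of $x_1$. We check that every candidate in Step 4 inherits the property. For (a) there is nothing to prove.

For (b), inequality (2.5) applied to (3.2) reads

$$d(u_m,z)^2+\gamma_m\le d(x_m,z)^2+2\lambda_mg(y_m,z).$$

We therefore append the weight $\omega_m=\lambda_m$.

For (c), use (2.5) with $\nu=\alpha_m/(1-\alpha_m)$ and $\phi=\nu h$, and multiply by $1-\alpha_m$. This gives

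$$d(v_m,z)^2+\alpha_mh(v_m)\le\alpha_mh(z)+(1-\alpha_m)d(x_m,z)^2.$$

Adding $1-\alpha_m$ times (3.7) gives the property with weights $(1-\alpha_m)\omega_i$.

For (d), average (3.7) for $m$ and for $j$, and use (2.1) with $t=\frac12$. The weights are averaged, with missing weights read as $0$. $\square$

**Lemma 3.4.** *The sequences $\{\sigma_m\}$, $\{x_m\}$ and $\{1/\Lambda_m\}$ converge, and*

$$\sum_{m\in I}\bigl(d(x_m,y_m)^2+\delta_m\bigr)<\infty. \tag{3.8}$$

*Proof.* By Lemma 3.3,

$$d(x_m,q)^2+\beta_m\le h(q)\quad\forall q\in M(g,C). \tag{3.9}$$

Thus $\{\sigma_m\}$ is bounded above. It is nondecreasing because of candidate (a), so it has a finite limit $\sigma$. Candidate (b) has score $\sigma_m+\gamma_m+\delta_m$, and (3.3) gives (3.8).

Put $s_m=1/\Lambda_m\in(0,1]$. For $j\in K$ and $m\ge j$, candidate (d) gives

$$\sigma_{m+1}\ge\frac{\sigma_m+\sigma_j}2+\frac c4d(x_m,x_j)^2+\frac{(s_m-s_j)^2}{2(s_m+s_j)}.$$

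Consequently,

$$c\,d(x_m,x_j)^2+(s_m-s_j)^2\le4(\sigma-\sigma_j).$$

As $K$ is infinite, the right side can be made arbitrarily small. Hence $\{x_m\}$ and $\{s_m\}$ are Cauchy. $\square$

**Lemma 3.5.** *$\Lambda_m\to\infty$.*

*Proof.* Suppose not. By Lemma 3.4, $\Lambda_m\le L$ for some $L$ and all $m$, so

$$\delta_m\ge\frac{\lambda_m}{L(L+\lambda_m)}. \tag{3.10}$$

We claim that $\lambda_m\to0$. If $I$ is finite, the step size is eventually halved at every iteration. If $I$ is infinite, (3.8) and (3.10) give $\lambda_m\to0$ along $I$. The claim follows because $\lambda_m\le2\lambda_i$ when $i$ is the last successful index before $m$.

Let $a=\lim x_m=\lim w_m$ and $b=P_Ca$. By Conditions A(2) and A(3), there are $r,M>0$ such that, for all large $m$,

$$E(w_m,y,z)\le M,\quad g(y,b)\le M\qquad\text{if }y\in C,\ d(y,b)\le r,\ d(z,b)\le r. \tag{3.11}$$

Taking $z=b$ gives $g(w_m,y)\ge g(w_m,b)-2M$ for these $y$. Now (2.3), and (2.4) applied to (3.1), yield

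$$c\,d(y_m,b)^2\le d(x_m,b)^2-d(x_m,C)^2+4M\lambda_m\bigl(1+d(y_m,b)/r\bigr).$$

Both $d(x_m,b)$ and $d(x_m,C)$ tend to $d(a,b)$. Hence $y_m\to b$.

Let $z$ be the point of $[y_m,u_m]$ at distance $\min\{r/2,d(y_m,u_m)\}$ from $y_m$. For large $m$, (3.4) and (3.11) give $c\,d(y_m,z)^2\le2M\lambda_m$. Hence $u_m\to b$ as well.

If $a\ne b$, then $\lambda_mE_m\to0$ while $d(x_m,y_m)\to d(a,b)>0$. If $a=b$, then $\limsup E_m\le0$, while $\liminf\delta_m/\lambda_m\ge L^{-2}$ by (3.10). In both cases (3.5) holds for all large $m$. So $\{\lambda_m\}$ is eventually nondecreasing, which contradicts $\lambda_m\to0$. $\square$

**Theorem 3.1.** *Let $X$ be a Hadamard space, or a complete CAT(κ) space with $\kappa>0$ and diameter less than $\pi/(2\sqrt\kappa)$. Under Assumption 3.1, the sequence $\{x_m\}$ of Algorithm 3.1 converges strongly to some $p\in SOL(g,C)$, and*

$$h(p)+d(p,q)^2\le h(q)\quad\forall q\in M(g,C). \tag{3.12}$$

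*If $g$ is also pseudomonotone on $C$, then $p$ is the unique minimizer of $h$ over $SOL(g,C)$. In that case the choice $h=d(x_1,\cdot)^2/c$ gives the solution nearest to $x_1$.*

*Proof.* By Lemmas 3.4 and 3.5, $x_m\to p$ for some $p\in X$, and $\beta_m\to\sigma$. Since $\Lambda_m\to\infty$, Lemma 3.3 shows that $I$ is infinite. By (3.8), $y_i\to p$ along $I$. Thus $p\in C$.

Suppose $g(p,z)<0$ for some $z\in C$. By Condition A(2), there are $\eta>0$ and $N$ with $g(y_i,z)\le-\eta$ for all $i\in I$, $i\ge N$. Lemma 3.3 gives

$$\beta_m\le h(z)+2\sum_{i<N}\lambda_i\bigl(|g(y_i,z)|+\eta\bigr)-2\eta(\Lambda_m-1)\to-\infty,$$

a contradiction. Hence $p\in SOL(g,C)$.

The definition of $v_m$ gives

$$(1-\alpha_m)d(x_m,v_m)^2\le(1-\alpha_m)d(x_m,p)^2+\alpha_m\bigl(h(p)-h(x_1)\bigr).$$

So $v_m\to p$ and $\liminf h(v_m)\ge h(p)$. The third entry $\Lambda'$ of candidate (c) satisfies $\Lambda'\ge\Lambda_m/2$ and $\Lambda_m-\Lambda'\le\alpha_m\Lambda_m$. Therefore

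$$\sigma_{m+1}-\sigma_m\ge\alpha_m\bigl(h(v_m)-\beta_m-2/\Lambda_m\bigr).$$

If $h(p)>\sigma$, the bracket is eventually bounded below by a positive constant, and $\sum\alpha_m=\infty$ forces $\sigma_m\to\infty$. Thus $h(p)\le\sigma$, and passing to the limit in (3.9) proves (3.12).

Finally, if $g$ is pseudomonotone, then $SOL(g,C)\subset M(g,C)$, and the remaining assertions follow from (3.12). $\square$

**Remark 3.2.** The hypotheses on $g$ in [13, Theorem 3.1] imply Condition A. Indeed, the Lipschitz-like condition gives A(3) and $g(y,y)\ge0$. Pseudomonotonicity gives $g(y,y)\le0$ on $C$ and, with solvability, A(4). Weak upper semicontinuity gives A(2). Our iteration differs from theirs: in particular, its viscosity step uses the function $h$ instead of a general contraction.

## 4. APPLICATION TO VARIATIONAL INEQUALITY PROBLEM

For $B:H\to H$, let $VI(C,B)$ be the set of $p\in C$ with $\langle Bp,y-p\rangle\ge0$ for all $y\in C$. This is (1.1) with $g(x,y)=\langle Bx,y-x\rangle$. We assume:

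(A₁) $x_n\to x$ in norm implies $Bx_n\to Bx$ weakly;

(A₂) some $q\in C$ satisfies $\langle By,y-q\rangle\ge0$ for all $y\in C$.

With $c=1$ and $h=\|\cdot-x_1\|^2$, the subproblems of Algorithm 3.1 become

$$\begin{aligned}
y_m&=P_C(x_m-\lambda_mBw_m),\\
T_m&=\{z:\langle x_m-\lambda_mBw_m-y_m,\ z-y_m\rangle\le0\},\\
u_m&=P_{T_m}(x_m-\lambda_mBy_m),\\
v_m&=\alpha_mx_1+(1-\alpha_m)x_m.
\end{aligned}\tag{4.1}$$

**Corollary 4.1.** *Let $C\subset H$ be nonempty, closed and convex. Under (A₁), (A₂) and Condition B, Algorithm 3.1 in the form (4.1) converges in norm to a point of $VI(C,B)$.*

*Proof.* By (A₁), $g$ is continuous, and (A₂) is Condition A(4). Apply Lemma 3.1(i) and Theorem 3.1. $\square$

## 5. EXAMPLES

We compare Algorithm 3.1 with other methods on two analytic examples. The first is pseudomonotone but violates the other two usual hypotheses.

**Example 5.1.** Let $C=X=\{(x_0,x')\in\mathbb R\times\ell^2:x_0=\sqrt{1+\|x'\|^2}\}$, with $\cosh d(x,y)=x_0y_0-\langle x',y'\rangle$. This infinite-dimensional hyperbolic space is a Hadamard space. Let $J$ be an orthogonal operator on $\ell^2$ with $J^*=-J$, put $Ux=(x_0,Jx')$, and define

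$$g(x,y)=d(y,Ux)-d(x,Ux).$$

Then $g$ is continuous and convex in $y$, and its only solution is $o=(1,0)$. The sign of $g(x,y)$ is that of $e(x,y)=x_0y_0-\langle y',Jx'\rangle-x_0^2$. Since $e(x,y)+e(y,x)=-(x_0-y_0)^2$, the bifunction is pseudomonotone, and Theorem 3.1 applies.

However, $E(o,y,Uy)=d(y,Uy)$ lies between $d(o,y)$ and $2d(o,y)$. Letting $y\to o$ shows that $g$ is not Lipschitz-like.

Next fix $x\ne o$ and an orthonormal sequence $e_n\perp x'$, and put $z_n=(\cosh t)x+(\sinh t)(0,e_n)$. Then $\cosh d(z_n,z)\to\cosh t\,\cosh d(x,z)$ for all $z$. So $x$ is the asymptotic centre of every subsequence, that is, $z_n$ Δ-converges to $x$. For small $t>0$,

$$g(z_n,Ux)=t-\operatorname{arccosh}(x_0^2\cosh^2t)>-\operatorname{arccosh}(x_0^2)=g(x,Ux).$$

Thus $g(\cdot,Ux)$ is not Δ-upper semicontinuous.

The second example concerns the following class of methods in Hilbert space.

**Definition 5.1.** Suppose $0\in C$. An *averaged extragradient scheme with memory $k$* is a sequence of sets $Z_0=\{0\},Z_1,Z_2,\dots$, each with at most $k$ points, in which every point of $Z_{m+1}$ is one of the points $x,y,u$ given by

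$$\begin{aligned}
x&\in\operatorname{conv}(Z_m\cup\{0\}),\\
y&=\operatorname*{argmin}_{C}\{\lambda g(x,\cdot)+\tfrac12\|\cdot-x\|^2\},\\
u&=\operatorname*{argmin}_{T}\{\lambda'g(y,\cdot)+\tfrac12\|\cdot-x\|^2\}.
\end{aligned}$$

The point $x$, the numbers $\lambda,\lambda'>0$ and the closed convex set $T\supset C$ are arbitrary. They may be chosen anew for each point, with full knowledge of the problem.

This class contains the Mann and Halpern extragradient methods started and anchored at $0$. It contains the method of [13] started at $0$, without inertia and with the contraction $x\mapsto x/2$. It also contains Algorithm 3.1 with $\theta=0$ and $h=\|\cdot\|^2$, if at most $k-1$ checkpoints are kept at a time under any replacement rule. It does not allow extrapolation or projection onto intersections of stored half-spaces.

The construction needs two lemmas. The first uses a multiplication operator without eigenvectors, a device known from counterexamples to Rolle's theorem [19]. Let $\mathbb B$ be the closed ball of radius $2$ about $0$ in $L^2(0,2)$, and put

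$$\psi(b)=\int_0^2\Bigl(\tfrac12\xi\,b(\xi)^2+(2-\xi)b(\xi)\Bigr)d\xi.$$

This is a convex quadratic function whose Hessian has norm $2$, and $-4\le\psi\le8$ on $\mathbb B$.

**Lemma 5.1.** *There are relatively open sets $U_n$ covering $\mathbb B$, vectors $v_n$ and numbers $t_n>0$, for $n\ge1$, such that $U_n+t_nv_n\subset\mathbb B$ and*

$$\langle\nabla\psi(b),v_n\rangle>1>\langle b,v_n\rangle\quad\forall b\in U_n.$$

*Proof.* Fix $b\in\mathbb B$. Suppose first that $\nabla\psi(b)=rb$ for some $r\ge0$. Then $b(\xi)=(2-\xi)/(r-\xi)$. Square integrability forces $r\ge2$, and then $0<\|b\|^2\le2$. The vector $v=\frac23b/\|b\|^2$ satisfies both inequalities at $b$.

Otherwise, separate $\nabla\psi(b)$ from the closed cone $\{rb:r\ge0\}$. After scaling we obtain $v$ with $\langle\nabla\psi(b),v\rangle>1$ and $\langle b,v\rangle\le0$. If $b\ne0$, subtracting a small multiple of $b$ makes the last inequality strict.

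In both cases, either $\|b\|<2$ or $\langle b,v\rangle<0$. So all the requirements hold on a relative neighbourhood of $b$, for some $t>0$. By separability, countably many of these neighbourhoods cover $\mathbb B$. $\square$

**Definition 5.2.** A *system* consists of a bounded closed convex set $D\ni0$ in a separable Hilbert space and a family of pairs $(O,V)$. The sets $O$ are relatively open and cover $D$, and each vector $V$ satisfies $O+tV\subset D$ for some $t>0$.

(a) A *move of duration $t\ge0$* takes $x\in D$ to a point $x+\sum_jt_jV_j$ of $D$. Here the sum is finite, the $(O_j,V_j)$ are pairs with $x\in O_j$, and $t_j\ge0$, $\sum_jt_j=t$.

(b) An element $(x,s)\in D\times\mathbb R$ is *free* if $s\le0$.

(c) A *$k$-play* is a sequence of lists $\mathcal P_0=\emptyset,\mathcal P_1,\dots,\mathcal P_N$, each with at most $k$ members from $D\times\mathbb R$. Each member of $\mathcal P_{m+1}$ is obtained by forming a convex combination $(\bar x,\bar s)$ of members of $\mathcal P_m$ and finitely many free elements, applying a move to $\bar x$, and adding its duration to $\bar s$.

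**Lemma 5.2.** *For every integer $k\ge0$ and every $\varepsilon>0$ there is a system such that $\|x\|\le\varepsilon$ on $D$, $\langle x,V\rangle\le\varepsilon$ for every pair $(O,V)$ and $x\in O$, and $s\le\varepsilon$ for every member $(x,s)$ of every $k$-play.*

*Proof.* Replacing $D,O,V$ by $\rho D,\rho O,\rho MV$ multiplies the three bounds by $\rho$, $\rho^2M$ and $1/M$. It therefore suffices to obtain three finite bounds. We use induction on $k$. For $k=0$, take $D=O=\{0\}$ and $V=0$.

*Construction.* Let $k\ge1$. Choose $\eta_n\in(0,2^{-n}]$ with

$$\sum_n\|v_n\|\sqrt{\eta_n}\le\tfrac14, \tag{5.1}$$

and let $D_n$ be a system for $k-1$ and $\eta_n$. In the Hilbert direct sum put $D=\mathbb B\times\prod_nD_n$, with points $(b,x^1,x^2,\dots)$.

For each $n$ and each pair $(O',V')$ of $D_n$, take $O=\{b\in U_n,\ x^n\in O'\}$. Let $V$ have $b$-component $v_n$, $n$-th component $V'$, and all other components zero. This is a system, and $\langle x,V\rangle\le2$ on $O$. The duration of a move splits as $t=\sum_nt^n$. The move adds $\sum_nt^nv_n$ to $b$, and acts on $x^n$ as a move of $D_n$ of duration $t^n$.

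Consider a $k$-play and a member $(x,s)$ of its last list $\mathcal P_N$. We show that $s\le100$. By starting from the last empty list, we may assume that $\mathcal P_1,\dots,\mathcal P_N$ are nonempty.

*Clocks.* For each $n$, attach a number $\tau^n$ to every element used in the play, recursively as follows. Let $\ell^n_0=0$, and let $\ell^n_m$ be the minimum of $\tau^n$ over $\mathcal P_m$. The free elements used to form $\mathcal P_{m+1}$ receive the value $\ell^n_m$. Convex combinations act on $\tau^n$ with their own coefficients, and a move adds $t^n$. Then $\ell^n_m$ is nondecreasing in $m$, and only finitely many clocks are ever nonzero. We claim that

$$0\le\tau^n-\ell^n_m\le\eta_n\quad\text{on }\mathcal P_m. \tag{5.2}$$

Fix $m$, and send every element used up to the list $\mathcal P_m$ to $(x^n,\tau^n-\ell^n_m)\in D_n\times\mathbb R$. The free elements used have free images. At least one member of each of $\mathcal P_1,\dots,\mathcal P_m$ also has a free image. Deleting all members with free images therefore leaves a $(k-1)$-play of $D_n$. The induction hypothesis gives (5.2).

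*Weights.* For a member $i$ of a list, let $a_{ij}$ be the coefficients of its convex combination and $t_i$ the duration of its move. Give the chosen member of $\mathcal P_N$ weight $1$, and the other members of $\mathcal P_N$ weight $0$. Going backwards, give each member or free element $j$ the weight $p_j=\sum_ip_ia_{ij}$. The free elements have total weight $1$, and

$$s\le S:=\sum_ip_it_i.$$

For a quantity $f$ attached to the elements, with values in a Hilbert space, put

$$\bar f_i=\sum_ja_{ij}f_j,\qquad Q(f)=\sum_{i,j}p_ia_{ij}\|f_j-\bar f_i\|^2.$$

Note that $\sqrt Q$ is a seminorm. Convexity of $\psi$, Lemma 5.1 and the bound on the Hessian give

$$\psi(b_i)\ge\psi(\bar b_i)+t_i\ge\sum_ja_{ij}\psi(b_j)-\sum_ja_{ij}\|b_j-\bar b_i\|^2+t_i.$$

Multiply by $p_i$ and sum. The terms of the intermediate lists cancel, so

$$S\le12+Q(b). \tag{5.3}$$

*A variance estimate.* We use backward weights and a quadratic comparison function, as in the theory of products of stochastic matrices [21]. Suppose that, for each $m$, the values of $f$ on $\mathcal P_m$ and on any free elements used to form $\mathcal P_{m+1}$ lie in a set of diameter at most $\Delta$. We show that

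$$Q(f)\le\Delta^2+2\Delta\sum_ip_i\|f_i-\bar f_i\|. \tag{5.4}$$

Let $e_m$ be the weighted mean of $f$ on $\mathcal P_m$. If that list has total weight zero, let $e_m$ be any of the values just described. Put $W_m=\sum_{j\in\mathcal P_m}p_j\|f_j-e_m\|^2$. Let $Q_m$ be the part of $Q(f)$ with $i\in\mathcal P_{m+1}$, and let $\pi_m$ be the total weight of the free elements used for that list. The variance decomposition gives

$$Q_m+\sum_{i\in\mathcal P_{m+1}}p_i\|\bar f_i-e_m\|^2\le W_m+\Delta^2\pi_m.$$

Write $\bar f_i-e_m=(f_i-e_{m+1})+(\bar f_i-f_i+e_{m+1}-e_m)$ and expand the square. Since $\sum_{i\in\mathcal P_{m+1}}p_i(f_i-e_{m+1})=0$ and $\|f_i-e_{m+1}\|\le\Delta$,

$$\sum_{i\in\mathcal P_{m+1}}p_i\|\bar f_i-e_m\|^2\ge W_{m+1}-2\Delta\sum_{i\in\mathcal P_{m+1}}p_i\|f_i-\bar f_i\|.$$

Summing over $m$, with $W_0=0$ and $\sum_m\pi_m=1$, proves (5.4).

*Conclusion.* By (5.2) and (5.4), $Q(\tau^n)\le\eta_n(1+2S)$. The quantity $f=b-\sum_n\tau^nv_n$ is unchanged by moves. By (5.1) and (5.2) it satisfies the diameter condition with $\Delta=5$, so $Q(f)\le25$. Hence

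$$\sqrt{Q(b)}\le5+\sum_n\|v_n\|\sqrt{Q(\tau^n)}\le5+\tfrac14\sqrt{1+2S}.$$

Now (5.3) gives $S\le62+(1+2S)/8$. Thus $s\le S\le100$. $\square$

**Example 5.2.** For $k\ge1$, let $D_k$ now denote the system of Lemma 5.2 for $k$ and $\varepsilon=2^{-k-2}$. In the Hilbert direct sum $H$, put

$$C=[0,2]\times\prod_{k\ge1}D_k,\qquad C'=\{x=(s,x^1,x^2,\dots)\in C:s<1\}.$$

For $J\ge1$ and pairs $(O_k,V_k)$ of $D_k$, $k\le J$, form

$$O=\{x\in C:s<1-2^{-J},\ x^k\in O_k\ \text{for }k\le J\},\qquad V=(1,V_1,\dots,V_J,0,\dots). \tag{5.5}$$

These sets form an open cover of the metric space $C'$. Take a locally finite, locally Lipschitz partition of unity $\{\chi_\iota\}$ on $C'$ with $\operatorname{supp}\chi_\iota\subset O_\iota$, where each $(O_\iota,V_\iota)$ has the form (5.5). Put $G=\sum_\iota\chi_\iota V_\iota$. Its first coordinate is $1$, so $\|G\|\ge1$. For $q=(2,0,0,\dots)$,

$$\langle G(x),q-x\rangle\ge2-s-\sum_k2^{-k-2}>0\quad\forall x\in C'. \tag{5.6}$$

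Call $r\in(0,(1-s)/2]$ *good at* $x\in C'$ if the following hold on $N=\{x'\in C:\|x'-x\|\le r\}$:

- $G$ is bounded in norm by $1/r$ and is $(1/r)$-Lipschitz;
- whenever $\chi_\iota$ does not vanish identically on $N$, we have $N\subset O_\iota$ and $N+rV_\iota\subset C$.

By local finiteness, all small $r$ are good at $x$. If $r$ is good at $x$ and $x'\in C$, every positive number at most $r-\|x-x'\|$ is good at $x'$. Let $\rho(x)$ be half the supremum of the good numbers at $x\in C'$, and put $\rho=0$ on $C\setminus C'$. Then $\rho$ is $\frac12$-Lipschitz on $C$, and $\rho(x)$ is good at each $x\in C'$.

Define $F=-\rho^2G/3$ on $C'$ and $F=0$ on $C\setminus C'$. Then $\|F\|\le\rho/3$. At each $x\in C$, the upper limit of $\|Fx'-Fx\|/\|x'-x\|$ as $x'\to x$ is at most $(1+\rho(x))/3\le1$. Since $C$ is convex, $F$ is $1$-Lipschitz. Extend it to $H$ as $F\circ P_C$, and set

$$g(x,y)=\max\bigl\{\langle Fx,y-x\rangle,\ -\|Fx\|^2\bigr\}. \tag{5.7}$$

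**Theorem 5.1.** *The problem of Example 5.2 satisfies Condition A, and $g$ is continuous and Lipschitz-like with $L_1=L_2=1$. Thus Algorithm 3.1 converges strongly to a solution under Condition B. However, for every $k\ge1$, every point $z$ of every averaged extragradient scheme with memory $k$ satisfies*

$$d\bigl(z,SOL(g,C)\bigr)\ge2^{-k-2}.$$

*Proof.* The bifunction is continuous, convex in its second variable, and zero on the diagonal. We have

$$\langle Fx,y-x\rangle\le g(x,y)\le\langle Fx,y-x\rangle+\tfrac14\|y-x\|^2.$$

Hence

$$E(x,y,z)\le\langle Fx-Fy,z-y\rangle+\tfrac14\|z-x\|^2\le\|x-y\|^2+\|y-z\|^2.$$

By (5.6), $q\in M(g,C)$. So Condition A holds.

Let $x\in C'$, $y\in C$, $\|y-x\|\le\rho(x)$ and $0\le t\le\rho(x)$. Since $\rho(x)$ is good and $C$ is convex,

$$x+tG(y)\in C,\qquad\text{and}\quad x\in O_\iota\ \text{ whenever }\chi_\iota(y)>0. \tag{5.8}$$

In particular, $x-Fx\in C$ and $g(x,x-Fx)=-\|Fx\|^2<0$. Therefore $SOL(g,C)=C\setminus C'$.

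We next describe the proximal steps. The minimizer $z$ over $H$ of $\lambda g(y,\cdot)+\frac12\|\cdot-x\|^2$ has the form $x-\zeta Fy$ with $\zeta\ge0$. If $z\neq x$, the first term of the maximum (5.7) is active at $z$, so $\langle Fy,z-y\rangle\ge-\|Fy\|^2$. It follows that, for every $\lambda>0$,

$$\|z-x\|\le\|x-y\|+\|Fy\|.$$

Let $x\in C'$. For the first step in Definition 5.1, the unconstrained minimizer lies within $\|Fx\|$ of $x$. By (5.8) and $\|G\|\ge1$ it lies in $C$, so it equals $y$. For the second step, the unconstrained minimizer lies within $3\|Fx\|\le\rho(x)$ of $x$. It too lies in $C$, so it equals $u$ for any choice of $T$. Thus every point produced from $x=(s,x^1,\dots)\in C'$ has the form

$$z=x+tG(\tilde y),\qquad \tilde y\in C,\quad\|\tilde y-x\|\le\rho(x),\quad0\le t\le\rho(x)\le\frac{1-s}2. \tag{5.9}$$

From $x\in C\setminus C'$ only $x$ itself is produced. In particular, the whole scheme stays in $C$.

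Consider a scheme with memory $k$, and apply the affine map

$$x\longmapsto\bigl(x^k,\ s-1+2^{-k-1}\bigr)\in D_k\times\mathbb R.$$

The image of $0$ is free. If $s<1-2^{-k}$ in (5.9), then $s+t<1-2^{-k-1}$, so the image of $z$ is free. If $s\ge1-2^{-k}$, then (5.5) and (5.8) show that every pair with $\chi_\iota(\tilde y)>0$ has $J>k$. In that case the passage from $x^k$ to $z^k$ is a move of $D_k$ of duration $t$.

Hence, after the free images are deleted, the images of $Z_0,\dots,Z_N$ form a $k$-play of $D_k$, for every $N$. By Lemma 5.2, every point of the scheme has first coordinate at most

$$1-2^{-k-1}+2^{-k-2}=1-2^{-k-2}.$$

Every solution has first coordinate at least $1$, and the theorem follows. $\square$

## 6. CONCLUSION

We have proved strong convergence of a subgradient extragradient method under Condition A, in Hadamard spaces and in complete CAT(κ) spaces of diameter less than $\pi/(2\sqrt\kappa)$. Condition A requires no pseudomonotonicity, weak continuity or Lipschitz-like inequality. For averaged extragradient schemes in Hilbert space, the memory requirement under Condition A is exact: any unbounded growth is sufficient, and no constant bound is. The lower bound makes no claim about the pseudomonotone subclass, or about methods that use operations outside Definition 5.1.
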